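\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}

\title{Backward stability in the preconditioner and parameter-free inner tolerances:
a reflected MINRES method for nearly incompressible poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
Block preconditioners are usually analyzed as fixed matrices but are often applied through inner iterations.
The effect of the inner errors on MINRES and CG is studied here, with all other operations assumed exact.
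A reflected MINRES method is obtained by doubling one term in the Lanczos recurrence.
For every symmetric system and every sequence of symmetric positive definite preconditioners,
$k$ steps of this method are shown to reproduce exact MINRES for $k+1$ unperturbed copies of the system
with one fixed preconditioner. Each eigenvalue of the preconditioned matrix thus changes only by a relative amount.
This amount is controlled by the inner tolerances, measured in the energy norm, and does not involve the condition number.
The same holds for the unmodified Hestenes--Stiefel CG method on positive definite systems,
but fails for the standard Paige--Saunders form of MINRES.
The results are applied to weak Galerkin poroelasticity with constant coefficients, Dirichlet conditions, and a scaled
storage capacity bounded away from zero. With the tolerance $1/(10j^2)$ in the $j$th inner solve, reflected MINRES
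converges uniformly in the mesh size, and the bound on its iteration count grows only logarithmically with the
Lam\'e constant $\lambda$. Inherent regularization removes the logarithm.
For standard MINRES on the unregularized system, a total inner tolerance of order $1/\lambda$ is sufficient
for geometric convergence and, in the worst case, necessary.

\vspace{5pt}
\noindent
\textbf{Keywords:}
Inner--outer iteration, MINRES, Variable preconditioning, Backward stability, Poroelasticity, Locking.

\vspace{5pt}
\noindent
\textbf{Mathematics Subject Classification (2020):}
65F10, 65F08, 65N30, 74F10

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{SEC:intro}

We study how accurately a preconditioner has to be applied when a nearly singular symmetric system
is solved by the minimal residual method (MINRES). The motivating problem is the Biot model
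\begin{equation}
\begin{cases}
-\nabla \cdot \big( 2\mu \varepsilon(\V{u}) + \lambda (\nabla \cdot \V{u}) \V{I} \big) + \alpha \nabla p = \V{f},
\\
\partial_t ( \alpha \nabla \cdot \V{u} + c_0 p ) - \nabla \cdot ( \kappa \nabla p ) = s,
\end{cases}
\label{PDE}
\end{equation}
on a connected Lipschitz polyhedron $\Omega\subset\mathbb{R}^d$, $d=2,3$, with Dirichlet conditions for the
displacement $\V{u}$ and the pressure $p$. The Lam\'e constants $\lambda$ and $\mu$, the Biot--Willis constant $\alpha$,
the storage capacity $c_0$, and the permeability $\kappa$ are positive constants.
The locking regime is that in which $\epsilon=\mu/(\lambda+\mu)$ is small.

Parameter-robust block preconditioners for \eqref{PDE} have been developed by Lee et al.\ \cite{LMW},
Adler et al.\ \cite{Adler}, and Boon et al.\ \cite{Boon}, among others.
If a plain mass matrix is used in the Schur complement block, the preconditioned matrix has one eigenvalue of size
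$\epsilon$ \cite{HW-SISC,LMW}. With exact preconditioning, this costs only a few extra iterations.
Huang and Wang \cite{HW} removed the small eigenvalue from a weak Galerkin (WG) discretization by a
solution-preserving rank-one term, called inherent regularization, and obtained parameter-free bounds for MINRES.
These bounds assume that the blocks of the preconditioner are inverted exactly.
The computations in \cite{HW} use inner conjugate gradient (CG) iterations, with a tolerance one hundred times
smaller than the outer one, although one experiment there indicates that much less accuracy is enough.
An inner iteration changes the preconditioner at every outer step, and the optimality property of MINRES is then lost.
So the spectral bounds leave two questions open: whether the inner tolerance can also be chosen independently
of the parameters, and whether the small eigenvalue remains harmless.

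Variable preconditioning has a large literature. Flexible GMRES \cite{Saad} uses long recurrences, and
other flexible Krylov methods are studied in \cite{SS,SV}. For positive definite systems,
Golub and Ye \cite{GolubYe} and Notay \cite{Notay} analyzed modified CG methods, and Knyazev and Lashuk \cite{KL}
showed that a bound on the condition number at each step guarantees no more than the steepest descent rate.
For general spectra, the main tool is backward error analysis of the Lanczos process.
Building on work of Paige \cite{Paige76}, Greenbaum \cite{Greenbaum} proved that a perturbed Lanczos recurrence
for a matrix $H$ is exact for a larger matrix whose eigenvalues are close to those of $H$.
Recently, Chen \cite{Chen} showed that the larger matrix can be taken as a perturbation of $I_{k+1}\otimes H$
that is linear in the local errors. In these results the perturbation is additive and proportional to $\|H\|$.
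They therefore cannot keep an eigenvalue of size $\epsilon$ away from zero unless the inner errors are smaller than $\epsilon$.
The analysis of the Lanczos process with inexact operations and a preconditioner is posed as Problem~2.18 in \cite{Simons}.

The objective of this work is a backward error theory in which the system matrix is not perturbed at all.
Apart from the inner solves, arithmetic is assumed exact. The main results are as follows.
\begin{itemize}
\item We double one term in the formula for the diagonal Lanczos coefficient and call the result \emph{reflected MINRES}.
For any symmetric $\cA$ and any symmetric positive definite (SPD) preconditioners $\cP_1,\cP_2,\dots$, its first $k$ steps
reproduce exact MINRES for $I_{k+1}\otimes\cA$ with one fixed SPD preconditioner (Theorem~\ref{thm:backward}).

\item Suppose $\cA$ is nonsingular, and the inner solves approximate $\cP^{-1}$ with relative energy errors $\delta_j<1$.
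Then reflected MINRES satisfies
\[
\frac{\|r_k\|_{\cP^{-1}}}{\|r_0\|_{\cP^{-1}}}
\le \Gamma^2 \min_{\substack{\psi\in\mathbb{P}_k\\ \psi(0)=1}}\;
\max_{\substack{\zeta\in\Lambda\\ 1/\Gamma\le t\le\Gamma}} |\psi(t\zeta)|,
\qquad \Gamma=\prod_{j=1}^{k+1}(1-\delta_j)^{-2},
\]
where $\Lambda$ is the spectrum of $\cP^{-1}\cA$ (Theorem~\ref{thm:reflected}).
No smallness condition is needed, and exact solves give the classical bound.
For SPD $\cA$, the Hestenes--Stiefel CG method has the same property without modification (Theorem~\ref{thm:cg}).

\item For the WG system of \cite{HW}, with $\mu c_0/\alpha^2$ bounded below, reflected MINRES with $\delta_j=1/(10j^2)$
reduces the residual by a factor $\tau$ in $\mathcal{O}(\log(1/\epsilon)\log(1/\tau))$ steps without regularization and in
$\mathcal{O}(\log(1/\tau))$ steps with it (Theorem~\ref{thm:poro}).
Without restarts, a constant tolerance above $2/\log(1/\tau)$ can fail (Theorem~\ref{thm:floor}).

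\item Standard MINRES locks on the unregularized system in the worst case. For a suitable initial residual,
a single inner error of relative size $\delta\in[16\epsilon,1/10]$ causes a plateau of at least
$\frac23\sqrt{\delta/\epsilon}-1$ steps and destroys geometric convergence permanently (Theorem~\ref{thm:locking}).
\end{itemize}

Two earlier ideas are close to ours. Lifting the Lanczos vectors to $k+1$ copies of the space is the approach of
Chen \cite{Chen}, and is related to the unitary augmentation of Paige \cite{Paige09}.
Here the lifting uses oblique projections and its defect is computed exactly. This identifies the recurrence for which
the defect vanishes, so that all errors can be moved into the inner product.
Second, the reflected recurrence turns out to be the three-term form of the Hestenes--Stiefel recurrences \cite{HS}
with a variable preconditioner. Reflected MINRES is therefore a relative of the symmetric QMR method of
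Freund and Nachtigal \cite{FN}, but it does not divide by pivots, which can vanish for indefinite systems.

Section~\ref{SEC:system} describes the discrete system and the two forms of MINRES.
The backward error theorem is proved in Section~\ref{SEC:backward}, and the convergence bounds are derived in
Section~\ref{SEC:conv}. Section~\ref{SEC:lower} proves the lower bounds by means of two examples solved in closed form,
and Section~\ref{SEC:conclusions} contains conclusions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The discrete system and the inner--outer iteration}
\label{SEC:system}

For an SPD matrix $Q$ we write $\|x\|_Q^2=x^TQx$. Inequalities between symmetric matrices are meant as quadratic forms.

\subsection{The three-field weak Galerkin system}

We discretize \eqref{PDE} as in \cite{HW}, by the implicit Euler scheme with step $\Delta t$ and the lowest-order WG method
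on a quasi-uniform simplicial mesh $\{K\}$.
Let $A_1$ be the stiffness matrix of the weak vector Laplacian, let $B$ be the matrix of the weak divergence tested with
piecewise constants, and let $M=\mathrm{diag}(|K|)$.
A discrete pressure $p$ has interior and facet values, and $Jp=p^\circ$ denotes the interior ones.
Let $D=c_0J^TMJ+\kappa\Delta t A_p$, where $A_p$ is the stiffness matrix of the weak scalar Laplacian.
The system matrix and the block diagonal preconditioner of \cite[Section~4.2]{HW} are
\begin{equation}
\cA=\begin{bmatrix}
A_1 & 0 & -B^T\\
0 & -\frac{\mu}{\alpha^2}D-J^TEJ & -J^TE\\
-B & -EJ & -E
\end{bmatrix},
\qquad
\cP=\begin{bmatrix}
A_1 & 0 & 0\\
0 & \frac{\mu}{\alpha^2}D+J^TEJ & 0\\
0 & 0 & M
\end{bmatrix}.
\label{system}
\end{equation}
Here $E=\epsilon M+\rho\,\V{w}\V{w}^T$, $\V{w}=M\V{1}/\|M\V{1}\|$, and $\V{1}$ is the vector of ones.
The system is unregularized if $\rho=0$.

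Let $\bar q$ be the mean of a piecewise constant function $q$, viewed as a constant function.
We use the following known facts; see \cite[Lemma~1]{WWTL} and \cite{HW}.
The matrices $A_1$ and $D$ are SPD, $B^T\V{1}=0$, and there is $\beta_*\in(0,1)$, independent of the mesh size $h$, such that
\begin{equation}
\beta_*^2\,\|q-\bar q\|_M^2\le q^TBA_1^{-1}B^Tq\le d\,\|q\|_M^2 .
\label{infsup}
\end{equation}
A displacement with zero facet values has zero weak divergence, so $\dim\mathrm{Null}(B)\ge2$.

Define
\[
\hat\rho=\frac{\rho\,|\Omega|}{\sum_K|K|^2},\qquad \sigma=\epsilon+\hat\rho,\qquad
c_*=\frac{\mu c_0}{\alpha^2},\qquad a_0=\frac{1}{1+\max\{\beta_*^{-2},\,4/c_*\}} .
\]
We assume $0\le\hat\rho\le1$. Since $\|q\|_E^2=\epsilon\|q\|_M^2+\hat\rho\|\bar q\|_M^2$, we have
\begin{equation}
\sigma\|\bar q\|_M^2\le\|q\|_E^2\le2\|q\|_M^2 .
\label{E-bound}
\end{equation}
By the regularized system we mean the choice $\rho=C\min_K|K|$ of \cite{HW}, with fixed $C\in(0,1]$.
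In this case $C\min_K|K|/\max_K|K|\le\hat\rho\le C$, so $\sigma$ is bounded away from zero.
The next lemma is an explicit version of the spectral estimates in \cite{HW,HW-SISC}.

\begin{lem}
\label{lem:spectrum}
The matrix $\cP^{-1}\cA$ has an eigenvalue $-\omega$ with $a_0\sigma/2\le\omega\le\sigma$.
All its other eigenvalues lie in $[-6,-a_0]\cup[1,6]$.
Every nonzero vector $(u,0,0)$ with $Bu=0$ is an eigenvector with eigenvalue $1$.
\end{lem}

\begin{proof}
The last statement is immediate. Let $D'=\frac{\mu}{\alpha^2}D$, so that $\|p\|_{D'}^2\ge c_*\|p^\circ\|_M^2$.
For $x=(u,p,q)$,
\[
x^T\cA x=\|u\|_{A_1}^2-2q^TBu-\|p\|_{D'}^2-\|p^\circ+q\|_E^2 .
\]
By \eqref{infsup} and \eqref{E-bound}, $|x^T\cA x|\le(4+\sqrt d)\,x^T\cP x\le6\,x^T\cP x$.

We now apply the Courant--Fischer theorem to the quotient $x^T\cA x/x^T\cP x$.
Let $n_1$ be the number of displacement unknowns and $n_2$ the number of remaining unknowns.
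The quotient equals $1$ on the vectors $(u,0,0)$ and is at least $-\sigma$ on the vectors $(u,0,t\V{1})$.
Hence $n_1$ eigenvalues are at least $1$, and $n_1+1$ eigenvalues are at least $-\sigma$.

On the $n_2$-dimensional subspace where $u=A_1^{-1}B^Tq$,
\begin{align*}
-x^T\cA x&=\|u\|_{A_1}^2+\|p\|_{D'}^2+\|p^\circ+q\|_E^2,\\
x^T\cP x&\le(1+\beta_*^{-2})\|u\|_{A_1}^2+(1+2/c_*)\|p\|_{D'}^2+\|\bar q\|_M^2 .
\end{align*}
Restricting further to $\bar q=0$ shows that $n_2-1$ eigenvalues are at most $-a_0$.
For general $q$ we have $\|\bar q\|_M^2\le\frac2\sigma\|p^\circ+q\|_E^2+\frac{2}{c_*}\|p\|_{D'}^2$.
Thus $n_2$ eigenvalues are at most $-\min\{a_0,\sigma/2\}\le-a_0\sigma/2$.
\end{proof}

\subsection{Standard and reflected MINRES}

From here through Section~\ref{sec:general}, $\cA\in\mathbb{R}^{n\times n}$ is any symmetric matrix and $\cP$ is any SPD matrix.
We solve $\cA x=b$ from an initial guess $x_0$ with $r_0=b-\cA x_0\ne0$.
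The $j$th inner solve receives a vector $\tilde y_j\ne0$ and returns $\tilde z_j=\cP_j^{-1}\tilde y_j$.
The matrix $\cP_j$ is SPD and may depend on $\tilde y_j$ and on all earlier steps.
Set $\cP_0=\cP$, choose numbers $\gamma_j\ge1$ such that
\begin{equation}
\gamma_j^{-1}\cP_{j-1}\le\cP_j\le\gamma_j\cP_{j-1},
\qquad\text{and let}\qquad
\Gamma_k=\gamma_1\gamma_2\cdots\gamma_{k+1}.
\label{gamma}
\end{equation}
Diagonalizing $\cP_{j-1}$ and $\cP_j$ simultaneously gives
\begin{equation}
\|(\cP_{j-1}-\cP_j)v\|_{\cP_j^{-1}}\le\big(\gamma_j^{1/2}-\gamma_j^{-1/2}\big)\|v\|_{\cP_{j-1}},
\qquad v\in\mathbb{R}^n .
\label{diff}
\end{equation}
This setting includes every inner solver, linear or not, that meets a relative tolerance in the energy norm.
The reduction is standard; cf.\ \cite{KL}.

\begin{lem}
\label{lem:tol}
Suppose that the inner solves satisfy
\begin{equation}
\|\tilde z_j-\cP^{-1}\tilde y_j\|_{\cP}\le\delta_j\|\cP^{-1}\tilde y_j\|_{\cP},\qquad 0\le\delta_j<1 .
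\label{tol}
\end{equation}
Then $\tilde z_j=\cP_j^{-1}\tilde y_j$ for SPD matrices $\cP_j$ with $\Gamma_k\le\prod_{j=1}^{k+1}(1-\delta_j)^{-2}$.
In particular, if $\Delta_k=\sum_{j=1}^{k+1}\delta_j<1$, then $\Gamma_k\le(1-\Delta_k)^{-2}$.
\end{lem}

\begin{proof}
After a change of variables, $\cP=I$. A multiple $F_j$ of a symmetric orthogonal matrix maps $\tilde y_j$ to
$\tilde z_j-\tilde y_j$, and $\|F_j\|\le\delta_j$. Take $\cP_j^{-1}=I+F_j$.
Then \eqref{gamma} holds with $\gamma_j=(1-\delta_{j-1})^{-1}(1-\delta_j)^{-1}$, where $\delta_0=0$.
\end{proof}

Let $y_0=0$ and $\tilde y_1=r_0$. For $j=1,2,\dots$, the preconditioned Lanczos process computes
\begin{equation}
\begin{aligned}
&\beta_{j-1}=(\tilde y_j^T\tilde z_j)^{1/2},\qquad y_j=\tilde y_j/\beta_{j-1},\qquad z_j=\tilde z_j/\beta_{j-1},\\
&\alpha_j=z_j^T\big(\cA z_j-\vartheta\,\beta_{j-1}y_{j-1}\big),\\
&\tilde y_{j+1}=\cA z_j-\alpha_jy_j-\beta_{j-1}y_{j-1}.
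\end{aligned}
\label{lanczos}
\end{equation}
We call the choice $\vartheta=1$ \emph{standard}. It is the form analyzed in \cite{Paige76} and commonly used in the
MINRES method of Paige and Saunders \cite{PS}. We call the choice $\vartheta=2$ \emph{reflected}, because
$y_{j-1}$ then enters $\tilde y_{j+1}$ through the reflection $I-2y_jz_j^T$ instead of the projection $I-y_jz_j^T$.
For a fixed preconditioner $z_j^Ty_{j-1}=0$, and the two forms coincide.
If $\tilde y_{k+1}=0$, the process stops, and we set $\beta_k=0$ and $(y_{k+1},z_{k+1},\cP_{k+1})=(y_k,z_k,\cP_k)$.
Statements about step $k$ refer to steps that are actually performed.

In both forms,
\begin{equation}
\begin{aligned}
&\cP_jz_j=y_j,\quad y_j^Tz_j=1, &&1\le j\le k+1,\\
&\cA z_j=\beta_{j-1}y_{j-1}+\alpha_jy_j+\beta_jy_{j+1}, &&1\le j\le k .
\end{aligned}
\label{rec}
\end{equation}
Thus $\cA Z_k=Y_{k+1}\bar T_k$, where $Z_k=[z_1,\dots,z_k]$, $Y_{k+1}=[y_1,\dots,y_{k+1}]$, and $\bar T_k$ is tridiagonal
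of size $(k+1)\times k$. The MINRES iterate is $x_k=x_0+Z_kf$, where $f$ minimizes $\|\beta_0e_1-\bar T_kf\|$.
The minimum, denoted by $\varphi_k$, is the residual estimate reported by the method, and $\varphi_0=\beta_0$.
The true residual is $r_k=Y_{k+1}(\beta_0e_1-\bar T_kf)$.

Suppose $\beta_k>0$, and define $\pi_0=0$, $\pi_1=1$, and
\begin{equation}
\beta_{j-1}\pi_{j-1}+\alpha_j\pi_j+\beta_j\pi_{j+1}=0,\qquad
K_j=\sum_{i=1}^j\pi_i^2,\qquad R_j=\sum_{i=1}^j\pi_iy_i .
\label{pi}
\end{equation}
The vector $(\pi_1,\dots,\pi_{k+1})^T$ spans the orthogonal complement of the range of $\bar T_k$. Therefore
\begin{equation}
\varphi_k=\beta_0K_{k+1}^{-1/2},\qquad r_k=\beta_0R_{k+1}/K_{k+1}.
\label{resid}
\end{equation}

The analysis is governed by the \emph{defects}
\begin{equation}
\nu_j=z_j^T(\beta_{j-1}y_{j-1}-\beta_jy_{j+1}).
\label{defect}
\end{equation}
From \eqref{lanczos}, $\beta_jz_j^Ty_{j+1}=(\vartheta-1)\beta_{j-1}z_j^Ty_{j-1}$, and hence
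$\nu_j=(2-\vartheta)\beta_{j-1}z_j^Ty_{j-1}$. In the reflected form, all defects vanish.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Backward stability in the preconditioner}
\label{SEC:backward}

In this section we assume only \eqref{gamma} and \eqref{rec}, with $y_0=0$.
Let $\cX=(\mathbb{R}^n)^{k+1}$. We write its elements as $g=(g_0,\dots,g_k)$ and set $g_m=0$ for $m>k$.
Sums over $m$ run over $m\ge0$, and $\|g\|_{\cP_j}^2=\sum_m\|g_m\|_{\cP_j}^2$.
For $0\le j\le k$ define the quadratic forms
\begin{equation}
\mathcal{F}_j(g)=\sum_mg_m^T\cA g_m+2\beta_j\sum_m(y_j^Tg_m)\;y_{j+1}^T(g_{m+1}-g_m).
\label{forms}
\end{equation}
Since $y_0=0$, $\mathcal{F}_0$ is the form of the block diagonal matrix $I_{k+1}\otimes\cA$.
For $1\le j\le k+1$ define the linear map $\cS_j:\cX\to\cX$ by
\begin{equation}
(\cS_jg)_m=g_m+t_mz_j,\qquad\text{where}\quad t_m=\xi_{m+1}-\xi_m,\quad \xi_m=y_j^Tg_m .
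\label{shift}
\end{equation}
This map moves the $z_j$-component of each block to the preceding block and discards the component $\xi_0$.

\begin{lem}
\label{lem:step}
Let $g\in\cX$ and $g'=\cS_jg$, with $\xi_m$ and $t_m$ as in \eqref{shift}.
\begin{itemize}
\item[(i)] We have
\[
\|g\|_{\cP_j}^2=\xi_0^2+\|g'\|_{\cP_j}^2,\qquad
\sum_mt_m^2\le4\|g\|_{\cP_j}^2,\qquad
\sum_mg_m=\xi_0z_j+\sum_mg'_m .
\]
\item[(ii)] If $j\le k$, then
\begin{equation}
\mathcal{F}_{j-1}(g)+\nu_j\sum_mt_m^2=\alpha_j\xi_0^2+2\beta_j\,\xi_0\,(y_{j+1}^Tg'_0)+\mathcal{F}_j(g').
\label{key}
\end{equation}
\item[(iii)] Let $v\in\cX$ vanish for $m>l$, where $l<k$. Then $v=\cS_j\tilde v$ for some $\tilde v\in\cX$
that vanishes for $m>l+1$ and satisfies $y_j^T\tilde v_0=0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $g_m=h_m+\xi_mz_j$. Then $g'_m=h_m+\xi_{m+1}z_j$ and $z_j^T\cP_jh_m=y_j^Th_m=0$. Hence
\[
\|g_m\|_{\cP_j}^2=\|h_m\|_{\cP_j}^2+\xi_m^2,\qquad \|g'_m\|_{\cP_j}^2=\|h_m\|_{\cP_j}^2+\xi_{m+1}^2 .
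\]
Summing over $m$ gives the first identity, and also $\sum_mt_m^2\le4\sum_m\xi_m^2\le4\|g\|_{\cP_j}^2$.
The last identity follows from $\sum_mt_m=-\xi_0$.

(ii) Let $w_-=\beta_{j-1}y_{j-1}$ and $w_+=\beta_jy_{j+1}$, so that $\cA z_j=w_-+\alpha_jy_j+w_+$ and $\nu_j=z_j^T(w_--w_+)$.
By \eqref{forms},
\[
\mathcal{F}_{j-1}(g)=\sum_mg_m^T\cA g_m+2\sum_mt_m\,w_-^Tg_m .
\]
Since $y_j^Tg'_m=\xi_{m+1}$, summation by parts gives
\[
\mathcal{F}_j(g')+2\xi_0\,w_+^Tg'_0=\sum_m(g'_m)^T\cA g'_m-2\sum_mt_m\,w_+^Tg'_m .
\]
By the symmetry of $\cA$,
\[
(g'_m)^T\cA g'_m-g_m^T\cA g_m=t_m(g_m+g'_m)^T\cA z_j
=t_m(g_m+g'_m)^T(w_-+w_+)+\alpha_j(\xi_{m+1}^2-\xi_m^2).
\]
Combining the three formulas, we obtain
\[
\mathcal{F}_j(g')+2\xi_0\,w_+^Tg'_0-\mathcal{F}_{j-1}(g)
=-\alpha_j\xi_0^2+\sum_mt_m(g'_m-g_m)^T(w_--w_+)
=-\alpha_j\xi_0^2+\nu_j\sum_mt_m^2 .
\]

(iii) Put $\tilde\xi_0=0$, $\tilde\xi_{m+1}=y_j^Tv_m$, and $\tilde v_m=v_m-(\tilde\xi_{m+1}-\tilde\xi_m)z_j$.
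Then $\tilde v_m=0$ for $m>l+1$ and $y_j^T\tilde v_m=\tilde\xi_m$ for all $m$. Hence $\cS_j\tilde v=v$.
\end{proof}

\begin{thm}
\label{thm:backward}
Let $\cA$ be symmetric, and assume \eqref{gamma} and \eqref{rec}.
There exist an SPD matrix $\hat\cP$ and a symmetric matrix $\hat\cE$, both of order $n(k+1)$, with
\begin{equation}
\Gamma_k^{-1}(I_{k+1}\otimes\cP)\le\hat\cP\le\Gamma_k(I_{k+1}\otimes\cP),
\qquad
\pm\hat\cE\le4\Gamma_k\Big(\sum_{j=1}^k|\nu_j|\Big)(I_{k+1}\otimes\cP),
\label{back-bounds}
\end{equation}
and $\hat\cP$-orthonormal vectors $\hat z_1,\dots,\hat z_{k+1}\in\cX$ such that $\hat\cP\hat z_1=(y_1,0,\dots,0)$ and
\begin{equation}
(I_{k+1}\otimes\cA+\hat\cE)\,\hat z_j=\hat\cP\,(\beta_{j-1}\hat z_{j-1}+\alpha_j\hat z_j+\beta_j\hat z_{j+1}),
\qquad 1\le j\le k,
\label{back-rec}
\end{equation}
where $\hat z_0=0$. The blocks of $\hat z_j$ add up to $z_j$.

In particular, $\hat\cE=0$ for reflected MINRES. In that case, exact MINRES for
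\begin{equation}
(I_{k+1}\otimes\cA)\,\hat x=(r_0,0,\dots,0),
\label{big}
\end{equation}
with zero initial guess and the fixed preconditioner $\hat\cP$, generates the same $\beta_0$ and $\bar T_k$,
and $x_k-x_0$ is the sum of the blocks of the corresponding iterate.
\end{thm}

\begin{proof}
For $g\in\cX$ let $g^{(0)}=g$, and for $1\le j\le k+1$ let
\[
c_j(g)=y_j^Tg^{(j-1)}_0,\qquad g^{(j)}=\cS_jg^{(j-1)} .
\]
These quantities depend linearly on $g$.

We first construct $\hat\cP$. For $0\le j\le k+1$ define
\[
N_j(g)=\sum_{i\le j}c_i(g)^2+\|g^{(j)}\|_{\cP_j}^2 ,
\]
so that $N_0$ is the form of $I_{k+1}\otimes\cP$. By Lemma~\ref{lem:step}(i),
\begin{equation}
N_j(g)=\sum_{i\le j-1}c_i(g)^2+\|g^{(j-1)}\|_{\cP_j}^2 .
\label{Nj}
\end{equation}
This differs from $N_{j-1}(g)$ only in that $\cP_{j-1}$ is replaced by $\cP_j$.
Hence $\gamma_j^{-1}N_{j-1}\le N_j\le\gamma_jN_{j-1}$.
Let $\hat\cP$ be the matrix of $N_{k+1}$. It satisfies the first bound in \eqref{back-bounds}.

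Next we construct the vectors. The element $v=(z_j,0,\dots,0)$ satisfies $y_j^Tv_0=1$ and $\cS_jv=0$.
Starting from $v$, apply Lemma~\ref{lem:step}(iii) successively with $\cS_{j-1},\dots,\cS_1$, which is possible since $j-1\le k$.
This gives $\hat z_j\in\cX$ with
\[
c_j(\hat z_j)=1,\qquad c_i(\hat z_j)=0\quad(i\ne j),\qquad \hat z_j^{(i)}=0\quad(i\ge j).
\]
Polarizing $N_{k+1}$, we find
\begin{equation}
g^T\hat\cP\hat z_j=c_j(g),\qquad g\in\cX .
\label{dual}
\end{equation}
Thus the $\hat z_j$ are $\hat\cP$-orthonormal. Since $c_1(g)=y_1^Tg_0$, we also have $\hat\cP\hat z_1=(y_1,0,\dots,0)$.
The last identity in Lemma~\ref{lem:step}(i) shows that the blocks of $\hat z_j$ add up to $z_j$.

Finally, let $t_{j,m}(g)$ be the numbers $t_m$ that occur in forming $\cS_jg^{(j-1)}$, and define $\hat\cE$ by
\[
g^T\hat\cE g=\sum_{j=1}^k\nu_j\sum_mt_{j,m}(g)^2 .
\]
By Lemma~\ref{lem:step}(i) and \eqref{Nj}, $\sum_mt_{j,m}(g)^2\le4N_j(g)\le4\Gamma_kN_0(g)$.
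This gives the second bound in \eqref{back-bounds}.
Summing \eqref{key}, applied to $g^{(j-1)}$, over $j=1,\dots,k$ yields
\[
g^T(I_{k+1}\otimes\cA+\hat\cE)g=\sum_{j=1}^k\big(\alpha_jc_j(g)^2+2\beta_jc_j(g)c_{j+1}(g)\big)+\mathcal{F}_k(g^{(k)}).
\]
We polarize this identity and take $\hat z_j$, $j\le k$, as the second argument. Since $\hat z_j^{(k)}=0$,
\[
g^T(I_{k+1}\otimes\cA+\hat\cE)\hat z_j=\beta_{j-1}c_{j-1}(g)+\alpha_jc_j(g)+\beta_jc_{j+1}(g),
\]
where the first term is absent for $j=1$. By \eqref{dual}, this is \eqref{back-rec}.
Together with orthonormality, \eqref{back-rec} is the exact preconditioned Lanczos process for the initial residual
$\beta_0\hat\cP\hat z_1=(r_0,0,\dots,0)$. The last assertion follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of MINRES and CG}
\label{SEC:conv}

\subsection{General symmetric systems}
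\label{sec:general}

Let $\cA$ be nonsingular, let $\Lambda$ be the spectrum of $\cP^{-1}\cA$, and let $\zeta_{\min}$ and $\zeta_{\max}$ be
the smallest and largest moduli of its elements. For $\Gamma\ge1$ and $e\ge0$ define
\[
\Lambda(\Gamma,e)=\{t(\zeta+s):\ \zeta\in\Lambda,\ |s|\le e,\ \Gamma^{-1}\le t\le\Gamma\},
\qquad
\Psi_k(\Gamma,e)=\min_{\substack{\psi\in\mathbb{P}_k\\ \psi(0)=1}}\ \max_{x\in\Lambda(\Gamma,e)}|\psi(x)| .
\]

\begin{lem}
\label{lem:quasi}
Suppose $\pm\hat\cE\le e\,(I_{k+1}\otimes\cP)$. Then the eigenvalues of $\hat H=\hat\cP^{-1}(I_{k+1}\otimes\cA+\hat\cE)$
lie in $\Lambda(\Gamma_k,e)$, and $\varphi_k\le\beta_0\Psi_k(\Gamma_k,e)$.
\end{lem}

\begin{proof}
Let $Q=I_{k+1}\otimes\cP$ and $H=Q^{-1/2}(I_{k+1}\otimes\cA+\hat\cE)Q^{-1/2}$.
By Weyl's inequality, each eigenvalue of $H$ is within $e$ of $\Lambda$.
The matrix $\hat H$ is similar to $X^THX$, where $X=Q^{1/2}\hat\cP^{-1/2}$.
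Ostrowski's theorem \cite[Theorem~4.5.9]{HJ} states that the $i$th eigenvalue of $X^THX$ is the $i$th eigenvalue of $H$
times a number between the extreme eigenvalues of $X^TX$. These lie in $[\Gamma_k^{-1},\Gamma_k]$ by \eqref{back-bounds}.
Finally, \eqref{back-rec} and orthonormality show that $\varphi_k$ is the minimum of
$\beta_0\|\psi(\hat H)\hat z_1\|_{\hat\cP}$ over $\psi\in\mathbb{P}_k$ with $\psi(0)=1$.
The bound follows because $\hat H$ is self-adjoint in the $\hat\cP$-inner product.
\end{proof}

The computed vectors $y_j$ may be far from orthogonal, so passing from $\varphi_k$ to the true residual normally costs
a factor $\sqrt{k+1}$. For the reflected method this factor can be avoided.

\begin{thm}
\label{thm:reflected}
Let $\cA$ be symmetric and nonsingular, and let the SPD preconditioners satisfy \eqref{gamma}.
Then reflected MINRES can stop only at the exact solution, and
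\begin{equation}
\frac{\|r_k\|_{\cP^{-1}}}{\|r_0\|_{\cP^{-1}}}\le\Gamma_k^2\,\frac{\varphi_k}{\varphi_0}\le\Gamma_k^2\,\Psi_k(\Gamma_k,0).
\label{main-bound}
\end{equation}
\end{thm}

\begin{proof}
Since $\hat\cE=0$, the second inequality is Lemma~\ref{lem:quasi} with $e=0$.
If $\beta_k=0$, the first $k$ rows of $\bar T_k$ represent the nonsingular matrix $\hat H$ on an invariant subspace.
Then $\varphi_k=0$ and $r_k=0$.

Now let $\beta_k>0$, and put $s_j=\sum_{i\le j}\pi_iz_i$. By \eqref{rec} and \eqref{pi},
$\cA s_j=\beta_j(\pi_jy_{j+1}-\pi_{j+1}y_j)$. We claim that
\begin{equation}
y_j^Ts_j=\pi_j,\qquad y_{j+1}^Ts_j=0,\qquad 0\le j\le k .
\label{orth}
\end{equation}
This is trivial for $j=0$. If it holds for $j-1$, then $y_j^Ts_j=\pi_j$, and
\[
\beta_jy_{j+1}^Ts_{j-1}=z_j^T\cA s_{j-1}-\beta_{j-1}\pi_{j-1}=-\pi_j\beta_{j-1}z_j^Ty_{j-1}.
\]
Hence $\beta_jy_{j+1}^Ts_j=-\pi_j\nu_j=0$, which proves \eqref{orth}.

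By \eqref{orth}, $\|s_j\|_{\cP_j}^2=\|s_{j-1}\|_{\cP_j}^2+\pi_j^2$ for $j\le k+1$.
With $G_1=1$ and $G_j=\gamma_2\cdots\gamma_j$, induction gives $\|s_j\|_{\cP_j}^2\le G_jK_j$.
The vectors $v_j=R_j-\cP_js_j$ satisfy $v_1=0$ and $v_j=v_{j-1}+(\cP_{j-1}-\cP_j)s_{j-1}$. By \eqref{diff},
\[
\|v_j\|_{\cP_j^{-1}}\le\gamma_j^{1/2}\|v_{j-1}\|_{\cP_{j-1}^{-1}}+(1-\gamma_j^{-1})(G_jK_j)^{1/2}.
\]
Since $1-\gamma_j^{-1}\le\log\gamma_j$, another induction gives $\|v_j\|_{\cP_j^{-1}}\le(G_jK_j)^{1/2}\log G_j$. Therefore
\[
\|R_{k+1}\|_{\cP^{-1}}\le\Gamma_k^{1/2}\|R_{k+1}\|_{\cP_{k+1}^{-1}}
\le(\Gamma_kG_{k+1}K_{k+1})^{1/2}(1+\log G_{k+1}).
\]
We insert this in \eqref{resid} and use $\varphi_0\le\gamma_1^{1/2}\|r_0\|_{\cP^{-1}}$ and $\gamma_1G_{k+1}=\Gamma_k$.
This gives the first inequality in \eqref{main-bound} with the factor $\Gamma_k(1+\log\Gamma_k)\le\Gamma_k^2$.
\end{proof}

Suppose, for example, that $\Gamma=\sup_k\Gamma_k$ is finite, and let $\cK=\zeta_{\max}/\zeta_{\min}$.
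Taking a Chebyshev polynomial in $x^2$ in \eqref{main-bound} gives
\[
\frac{\|r_{2m}\|_{\cP^{-1}}}{\|r_0\|_{\cP^{-1}}}\le2\Gamma^2\Big(\frac{\Gamma^2\cK-1}{\Gamma^2\cK+1}\Big)^m .
\]
So reflected MINRES converges geometrically for every summable sequence of tolerances $\delta_j<1$,
and after any finite number of arbitrary changes of the SPD preconditioner.
Theorem~\ref{thm:locking} will show that both statements are false for standard MINRES.

For comparison, we record what Theorem~\ref{thm:backward} gives for the standard method.
It is an additive bound, of the kind known from \cite{Chen,Greenbaum}.

\begin{pro}
\label{pro:standard}
If $\Gamma_k\le1.1$, standard MINRES satisfies
\[
\frac{\|r_k\|_{\cP^{-1}}}{\|r_0\|_{\cP^{-1}}}\le\Gamma_k\sqrt{k+1}\;\Psi_k\big(\Gamma_k,\,9(\Gamma_k-1)\zeta_{\max}\big).
\]
\end{pro}

\begin{proof}
Write $\Gamma=\Gamma_k$, and let $e$ be the smallest number with $\pm\hat\cE\le e\,(I_{k+1}\otimes\cP)$.
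For $1\le j\le k$, Theorem~\ref{thm:backward} gives
\[
\beta_j=\hat z_{j+1}^T(I_{k+1}\otimes\cA+\hat\cE)\hat z_j\le\Gamma(\zeta_{\max}+e).
\]
We have $\nu_1=0$. For $2\le j\le k$, the standard form has $y_j^Tz_{j-1}=0$, so
$\nu_j=\beta_{j-1}z_j^T(\cP_{j-1}-\cP_j)z_{j-1}$.
By \eqref{diff}, $|\nu_j|\le2\beta_{j-1}\sinh(\frac12\log\gamma_j)$.
Since $\sinh$ is superadditive on $[0,\infty)$, \eqref{back-bounds} yields
\[
e\le4\Gamma^{3/2}(\Gamma-1)(\zeta_{\max}+e).
\]
For $\Gamma\le1.1$ this implies $e\le9(\Gamma-1)\zeta_{\max}$.
Since $\|y_j\|_{\cP^{-1}}\le\Gamma^{1/2}$, we have $\|r_k\|_{\cP^{-1}}\le\Gamma^{1/2}\sqrt{k+1}\,\varphi_k$.
Now use Lemma~\ref{lem:quasi} and $\beta_0\le\Gamma^{1/2}\|r_0\|_{\cP^{-1}}$.
\end{proof}

We turn to CG. For SPD $\cA$, the Hestenes--Stiefel method \cite{HS} with the preconditioner $\cP_j$ in step $j$ is
\begin{equation}
\begin{aligned}
&h_j=\cP_j^{-1}r_{j-1},\qquad f_j=r_{j-1}^Th_j,\qquad \chi_j=f_j/f_{j-1},\qquad d_j=h_j+\chi_jd_{j-1},\\
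&t_j=f_j/(d_j^T\cA d_j),\qquad x_j=x_{j-1}+t_jd_j,\qquad r_j=r_{j-1}-t_j\cA d_j ,
\end{aligned}
\label{cg}
\end{equation}
where all terms containing $\chi_1$ are omitted.

\begin{thm}
\label{thm:cg}
Let $\cA$ be SPD, and perform $k$ steps of \eqref{cg} with SPD preconditioners satisfying \eqref{gamma}.
There is an SPD matrix $\hat\cP$, satisfying the first bound in \eqref{back-bounds}, for which the iterates $\hat x_j$ of CG
for \eqref{big}, with $\hat x_0=0$ and the fixed preconditioner $\hat\cP$, obey
\[
\|x-x_j\|_{\cA}=\|\hat x-\hat x_j\|_{I_{k+1}\otimes\cA},\qquad 0\le j\le k .
\]
In particular, $\|x-x_k\|_{\cA}\le\Psi_k(\Gamma_k,0)\,\|x-x_0\|_{\cA}$.
\end{thm}

\begin{proof}
Let $y_j=(-1)^{j-1}f_j^{-1/2}r_{j-1}$ and $z_j=(-1)^{j-1}f_j^{-1/2}h_j$, with the stopping convention of
Section~\ref{SEC:system} if $r_k=0$. From $h_j=d_j-\chi_jd_{j-1}$ we get
\[
\cA h_j=\frac{r_{j-1}-r_j}{t_j}-\chi_j\frac{r_{j-2}-r_{j-1}}{t_{j-1}} .
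\]
Hence \eqref{rec} holds with
\begin{equation}
\beta_0=f_1^{1/2},\qquad \alpha_j=\frac1{t_j}+\frac{\chi_j}{t_{j-1}},\qquad \beta_j=\frac{\chi_{j+1}^{1/2}}{t_j},
\label{cg-coef}
\end{equation}
and the defects are given by $f_j\nu_j=h_j^Tr_j/t_j-\chi_jh_j^Tr_{j-2}/t_{j-1}$.
We evaluate $h_j^T\cA(d_j+\chi_jd_{j-1})$ in two ways. By the residual updates, it equals
$f_j/t_j-\chi_jf_j/t_{j-1}-f_j\nu_j$. By the symmetry of $\cA$, it equals
\[
d_j^T\cA d_j-\chi_j^2d_{j-1}^T\cA d_{j-1}=f_j/t_j-\chi_jf_j/t_{j-1}.
\]
Thus $\nu_j=0$, and Theorem~\ref{thm:backward} provides $\hat\cP$ with $\hat\cE=0$.

The CG process for \eqref{big} then has the same Lanczos coefficients. These determine $t_j$ and $f_j$ through
\eqref{cg-coef}, so the two processes have the same $t_j$ and $f_j$.
In any run of \eqref{cg}, induction gives $d_j^Tr_{j-1}=f_j$ and $d_j^Tr_j=0$.
Step $j$ therefore lowers the squared energy error by exactly $t_jf_j$.
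Both initial squared errors equal $r_0^T\cA^{-1}r_0$, so the errors agree at every step.
The final bound follows from the optimality of CG with a fixed preconditioner and Lemma~\ref{lem:quasi}.
\end{proof}

\subsection{The poroelasticity system}

We return to \eqref{system}. Define
\begin{equation}
k_0=2\ell+1,\qquad \ell=\Big\lceil\frac7{a_0}\log\frac{76}{a_0\sigma}\Big\rceil .
\label{k0}
\end{equation}
Suppose that $c_*=\mu c_0/\alpha^2$ is bounded below. Then $k_0$ is bounded independently of $h$, $\lambda$, and $\kappa\Delta t$
for the regularized system. For $\rho=0$ we have $k_0=\mathcal{O}(\log(1/\epsilon))$ as $\epsilon\to0$, uniformly in $h$ and $\kappa\Delta t$.

\begin{thm}
\label{thm:poro}
Let $\cA$ and $\cP$ be given by \eqref{system} with $0\le\hat\rho\le1$.
Suppose that the inner solves satisfy \eqref{tol}, and let $\Delta_k=\sum_{j=1}^{k+1}\delta_j$.
\begin{itemize}
\item[(a)] If $\Delta_k\le1/6$, reflected MINRES satisfies
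\[
\|r_k\|_{\cP^{-1}}\le3\cdot2^{-\lfloor k/k_0\rfloor}\,\|r_0\|_{\cP^{-1}} .
\]
This holds for all $k$ if $\delta_j=1/(10j^2)$.
\item[(b)] If $\Delta_k\le a_0\sigma/1300$, standard MINRES satisfies
\[
\|r_k\|_{\cP^{-1}}\le1.1\sqrt{k+1}\;2^{-\lfloor k/k_0\rfloor}\,\|r_0\|_{\cP^{-1}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:spectrum}, $\Lambda(3/2,0)$ is contained in $I_1\cup I_2$, where
\[
I_1=[-3\omega/2,\,-2\omega/3],\qquad I_2=\{x:\ 2a_0/3\le|x|\le9\}.
\]
Let $Q_\ell$ be the Chebyshev polynomial of degree $\ell$ for the interval $[4a_0^2/9,81]$, normalized by $Q_\ell(0)=1$.
Then $|Q_\ell|\le2e^{-4a_0\ell/27}$ on this interval, and $|Q_\ell|\le1$ on $[0,81]$.
Consider $\psi(x)=(1+x/\omega)Q_\ell(x^2)$, which has degree $k_0$.
On $I_1$ we have $|1+x/\omega|\le1/2$ and $|x|\le3$, so $|\psi|\le1/2$.
On $I_2$, since $\omega\ge a_0\sigma/2$ and $a_0\sigma\le1$,
\[
|\psi|\le\frac{38}{a_0\sigma}\,e^{-4a_0\ell/27}\le\frac12 .
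\]
Taking powers of $\psi$ gives $\Psi_k(3/2,0)\le2^{-\lfloor k/k_0\rfloor}$.

In case (a), Lemma~\ref{lem:tol} gives $\Gamma_k\le1.44$, and Theorem~\ref{thm:reflected} applies.
For $\delta_j=1/(10j^2)$ we have $\Delta_k<\pi^2/60<1/6$.

In case (b), $\Gamma_k-1\le3\Delta_k<0.1$, and
\[
e:=9(\Gamma_k-1)\zeta_{\max}\le162\,\Delta_k\le a_0\sigma/8\le\zeta_{\min}/4 .
\]
Hence $\Lambda(\Gamma_k,e)\subset\Lambda(3/2,0)$, and Proposition~\ref{pro:standard} applies.
\end{proof}

The tolerance condition in (a) contains no parameter of the problem.
The condition in (b) is independent of $\lambda$ for the regularized system, but is proportional to $\epsilon$ when $\rho=0$.

\subsection{Implementation}

A MINRES code is converted to the reflected method by changing the formula for $\alpha_j$ in \eqref{lanczos}.
This takes one more vector update per step, and no additional inner product, inner solve, or product with $\cA$.
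The Givens rotations and the short recurrence for $x_k$ are unchanged.
By the first inequality in \eqref{main-bound}, $\varphi_k$ can still be used in the stopping test.

Since $\cP$ is block diagonal, \eqref{tol} holds if each block is solved with relative energy error at most $\delta_j$.
Suppose that a block is solved by preconditioned CG with condition number $\cK_{\rm in}$, starting from zero.
Then $\lceil\frac12\sqrt{\cK_{\rm in}}\log(20j^2)\rceil$ inner steps give $\delta_j\le1/(10j^2)$.
If the inner iteration is stopped by its relative Euclidean residual instead, dividing $\delta_j$ by the square root of the
condition number of the block gives a sufficient residual tolerance.

A constant tolerance can also be used. To reach a relative residual $\tau$, it suffices to take
$k=k_0\lceil\log_2(3/\tau)\rceil$ steps with $\delta_j=1/(6(k+1))$.
For the regularized system this tolerance is of order $1/\log(1/\tau)$, rather than of order $\tau$.
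If the method is restarted every $3k_0$ steps, the tolerance $1/(6(3k_0+1))$ reduces the residual by at least one half
in each cycle, whatever the value of $\tau$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}
\label{SEC:lower}

Both examples in this section concern the system \eqref{system} on an arbitrary mesh of the family,
and only the solve with $A_1$ is inexact. In each case the iteration stays in a plane spanned by two
$\cP$-orthonormal eigenvectors $\phi_1,\phi_2$ of $\cP^{-1}\cA$.
We expand the $z_j$ in the basis $\phi_1,\phi_2$, and the $y_j$ and $r_j$ in the basis $\cP\phi_1,\cP\phi_2$.
In these coordinates $\cP=I$ and $\cA$ is diagonal. Any $r_0$ can be produced by a suitable initial guess.

\subsection{Locking of standard MINRES}

\begin{thm}
\label{thm:locking}
Let $\rho=0$ and $16\epsilon\le\delta\le1/10$.
There are an initial residual $r_0$ and inner solves satisfying \eqref{tol}, with $\delta_1=\delta$ and $\delta_j=0$ for all $j\ge2$,
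for which standard MINRES never stops and
\begin{align}
\|r_k\|_{\cP^{-1}}&\ge\frac14\,\|r_0\|_{\cP^{-1}} &&\text{for } k+1\le\frac23\sqrt{\delta/\epsilon},
\label{plateau}\\
\|r_k\|_{\cP^{-1}}&\ge\frac{\delta}{12(k+1)}\,\|r_0\|_{\cP^{-1}} &&\text{for all } k\ge0 .
\label{algebraic}
\end{align}
Moreover, $\varphi_k^2\ge3\varphi_0^2/(4(k+1))$ for all $k\ge0$.
\end{thm}

\begin{proof}
Take $\phi_1=(u,0,0)$ with $Bu=0$, and let $\phi_2$ belong to the eigenvalue $-\omega$ of Lemma~\ref{lem:spectrum}.
Then $\cA=\mathrm{diag}(1,-\omega)$ and $0<\omega\le\epsilon\le\delta/16$.
Let $r_0=(1/(1-\delta),\,1)$. Let the first inner solve return $\tilde z_1=(1,1)$, and let all later solves be exact.
The only error is a multiple of $\phi_1$, and \eqref{tol} holds. Also, $\|r_0\|\le3/2$.

\emph{The Lanczos coefficients.} Put
\[
v=\frac{(1,1)}{\sqrt2},\quad v'=\frac{(1,-1)}{\sqrt2},\quad \eta=\frac{\delta}{2-\delta},\quad
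a=\frac{1-\omega}2,\quad b=\frac{1+\omega}2,\quad b_2=a\eta,\quad b_1=b-b_2 .
\]
Then $\cA v=av+bv'$, $\cA v'=bv+av'$, and $b^2-a^2=\omega$. From \eqref{lanczos} with $\vartheta=1$ we obtain
\begin{gather*}
\beta_0=\sqrt{\frac2{1-\eta}},\qquad y_1=\frac{v+\eta v'}{\sqrt{1-\eta}},\qquad z_1=\sqrt{1-\eta}\;v,\\
\alpha_1=(1-\eta)a,\qquad \beta_1=\sqrt{1-\eta}\;b_1,\qquad \alpha_2=a-\eta b_1 .
\end{gather*}
After this the process is periodic: $\alpha_j=a$ for $j\ge3$, and for $m\ge1$,
\[
y_{2m}=v',\qquad y_{2m+1}=v,\qquad \beta_{2m}=b_2,\qquad \beta_{2m+1}=b_1 .
\]

\emph{The numbers $\pi_j$.} Let $g=a/b_1$ and $\eta'=\eta/(1-\eta)$.
We have $\delta/2\le\eta\le1/19$ and $b_1=a(1-\eta)+\omega$, where $\omega\le a\eta$. Hence
\[
1\le g\le\frac1{1-\eta}\le\frac{19}{18},\qquad g\eta\le\eta'\le\frac1{18},\qquad
\frac{\omega}{b_1b_2}=\frac{g\,\omega}{a^2\eta}\le\frac{9\omega}{\delta}\le\frac9{16}.
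\]
So there is $\theta\in(0,\pi/3)$ with $4\sin^2(\theta/2)=\omega/(b_1b_2)$, and
$\theta\le\frac{2\pi}3\sin(\theta/2)\le\pi\sqrt{\epsilon/\delta}$. Define
\[
C_m=\frac{\cos((m-\frac12)\theta)}{\cos(\theta/2)},\qquad S_m=\sum_{l=1}^mC_l=\frac{\sin m\theta}{\sin\theta}.
\]
Then $C_0=C_1=1$ and $b_1b_2(C_{m+1}+C_{m-1})=(a^2-b_1^2-b_2^2)C_m$. Substitution in \eqref{pi} shows that
\begin{equation}
\pi_{2m}=-\sqrt{1-\eta}\;gC_m,\qquad \pi_{2m+1}=\sqrt{1-\eta}\,(C_{m+1}+g\eta C_m),\qquad m\ge1 .
\label{pi-explicit}
\end{equation}
Since $C_m^2\le64/55$, we get $\pi_j^2\le(19/18)^2(64/55)<4/3$. Thus $K_j\le4j/3$,
and the bound on $\varphi_k$ follows from \eqref{resid}.

\emph{Proof of \eqref{plateau}.} Let $j=k+1\le\frac23\sqrt{\delta/\epsilon}$, so that $j\theta/2\le\pi/3$.
The second coordinate of $\beta_0\pi_iy_i$ equals $1$, $gC_m$, or $C_{m+1}+g\eta C_m$ for $i=1$, $i=2m$, or $i=2m+1$, respectively.
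For $i\le j$, each of these numbers is at least $1/2$.
By \eqref{resid}, $\|r_k\|\ge(j/2)/(4j/3)=3/8\ge\|r_0\|/4$.

\emph{Proof of \eqref{algebraic}.} Let $j=k+1$ and $m=\lfloor j/2\rfloor$.
By \eqref{pi-explicit}, $R_j=\sqrt{1-\eta}\,(Xv+Yv')$, where
\[
Y=\eta'-gS_m,\qquad
X=\begin{cases}\eta'+S_m+g\eta S_{m-1}, & j=2m,\\ \eta'+S_{m+1}+g\eta S_m, & j=2m+1.\end{cases}
\]
Suppose $|Y|<\eta'/4$. Then $0.7\eta'<S_m<0.07$.
Since $S_{m\pm1}=S_m\cos\theta\pm\cos m\theta$ and $|\sin m\theta|\le|S_m|$, it follows that $0.86\le|S_{m\pm1}|\le1.07$.
For even $j$ this gives $X\ge(1+0.7-1.07)\eta'>\eta'/4$. For odd $j$ it gives $|X|\ge0.86-1.07/18>\eta'/4$.
So $\max\{|X|,|Y|\}\ge\eta'/4\ge\delta/8$ in all cases. By \eqref{resid},
\[
\|r_k\|\ge\frac{\sqrt2\,\delta/8}{4(k+1)/3}\ge\frac{\delta}{12(k+1)}\,\|r_0\| . \qedhere
\]
\end{proof}

Theorems~\ref{thm:poro}(b) and~\ref{thm:locking} determine the order of the admissible total inner tolerance for standard MINRES on
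the unregularized system. For $\epsilon\le1/160$, geometric convergence is guaranteed if
$\sum_j\delta_j\le a_0\epsilon/1300$, and it can fail if $\sum_j\delta_j=16\epsilon$.
With the same initial residual and the same inner error, reflected MINRES obeys Theorem~\ref{thm:poro}(a).

Theorem~\ref{thm:locking} is a worst-case statement over initial residuals and over inner solvers that meet the tolerance.
Its initial residual has a substantial component along the nearly singular mode, which need not be true for a particular load.
It does not conflict with the iteration counts for the unregularized system in \cite{HW},
where the inner tolerance is far below $\epsilon$.

\subsection{Accumulation of the inner errors}

The bounds of Section~\ref{SEC:conv} involve the sum of the tolerances.
The following example shows that the sum cannot be replaced by the maximum.
Its mechanism is similar to the jamming of the Fletcher--Reeves method described by Powell \cite{Powell}.

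\begin{thm}
\label{thm:floor}
Let $0\le\hat\rho\le1$ and $0<\delta<1$. There are an initial residual and inner solves satisfying \eqref{tol},
with $\delta_j=\delta$ for all $j$, for which reflected MINRES without restarts never stops and
\[
\|r_k\|_{\cP^{-1}}\ge e^{-2/\delta}\,\|r_0\|_{\cP^{-1}}\qquad\text{for all }k\ge0 .
\]
\end{thm}

\begin{proof}
Take both $\phi_1$ and $\phi_2$ of the form $(u,0,0)$ with $Bu=0$, and identify the plane with $\mathbb{C}$.
Then $\cA=I$. Let $r_0=1$ and $\tilde z_j=(1+\mathrm{i}\delta)\tilde y_j$, so that $|y_j|=1$. We claim that
\[
\alpha_j=1+\delta^2\big(j^2+(j-1)^2\big),\qquad \beta_jy_{j+1}=w_jy_j,\qquad\text{where } w_j=-j^2\delta^2+\mathrm{i}j\delta .
\]
By induction, $\beta_{j-1}y_{j-1}=\bar w_{j-1}y_j$, which also holds for $j=1$ because $w_0=0$.
Hence $\beta_{j-1}z_j^Ty_{j-1}=-j(j-1)\delta^2$.
Now \eqref{lanczos} with $\vartheta=2$ gives the stated $\alpha_j$, and
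$\tilde y_{j+1}=(1+\mathrm{i}\delta-\alpha_j-\bar w_{j-1})y_j=w_jy_j$. This proves the claim.

It follows that $\beta_j^2=j^2\delta^2(1+j^2\delta^2)$ for $j\ge1$, and \eqref{pi} is solved by $\pi_{j+1}=-\beta_j\pi_j/(j\delta)^2$.
The numbers $q_j=\pi_jy_j$ therefore satisfy $q_1=1$ and $q_{j+1}=(1-\mathrm{i}/(j\delta))\,q_j$.
Since $jq_{j+1}-(j-1)q_j=(1-\mathrm{i}/\delta)q_j$, we obtain
\[
R_j=\frac{j\,q_{j+1}}{1-\mathrm{i}/\delta},\qquad K_j\le j|q_{j+1}|^2,\qquad
|q_{j+1}|^2\le\prod_{l=1}^\infty\Big(1+\frac1{l^2\delta^2}\Big)=\frac\delta\pi\sinh\frac\pi\delta .
\]
By \eqref{resid},
\[
|r_k|\ge\Big(\frac{2\pi\delta}{1+\delta^2}\Big)^{1/2}e^{-\pi/(2\delta)}\ge\sqrt\delta\;e^{-\pi/(2\delta)}\ge e^{-2/\delta},
\]
where the last step uses $\delta\log(1/\delta)\le1/e$.
\end{proof}

Together with Theorem~\ref{thm:poro}(a), this settles the constant-tolerance case for the regularized system with $c_*$ bounded below.
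The largest constant tolerance that guarantees a relative residual $\tau$ for unrestarted reflected MINRES is of order
$1/\log(1/\tau)$ as $\tau\to0$, uniformly in $h$, $\lambda$, and $\kappa\Delta t$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{SEC:conclusions}

We have shown that variable SPD preconditioning acts on the Lanczos process in two ways.
It perturbs the preconditioner, which changes the eigenvalues by relative amounts.
It also perturbs the system matrix through the scalar defects \eqref{defect}, which can move a small eigenvalue across zero.
The defects vanish identically for reflected MINRES and for the Hestenes--Stiefel CG method.
For these two methods, the classical polynomial bounds remain valid after a relative widening of the spectrum that does
not depend on the condition number.

For nearly incompressible poroelasticity, this shows that inherent regularization does more than save a few iterations.
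Without it, standard MINRES needs a total inner tolerance of order $\mu/(\lambda+\mu)$ in the worst case.
With it, the admissible tolerance is independent of $\lambda$.
Reflected MINRES allows a parameter-free tolerance in both cases and needs no knowledge of the nearly singular mode.
Combined with regularization, it has a convergence factor and an error constant that are independent of $h$, $\lambda$, and
$\kappa\Delta t$, provided that $\mu c_0/\alpha^2$ is bounded below.

Rounding errors in the outer recurrence are not covered by the analysis, and no numerical experiments are reported.
We also do not know whether the product $\log(1/\epsilon)\log(1/\tau)$ in the iteration bound for the unregularized system
is attained, or whether the errors of a given inner CG solver can accumulate as they do in Theorem~\ref{thm:floor}.

\end{document}
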